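# Hosting Thresholds for Square-Root Regret in Model Ensembles with Costly Downloads: $k+1$ for Quadratic Losses, $2k$ for Other Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—A service that builds ensembles from a model market pays to download models and can evaluate only those it hosts. We determine the hosting capacity needed for $\widetilde O(\sqrt T)$ regret, downloading cost included, against the best fixed convex combination of $k$ models on an obliviously chosen stream of $T$ samples. We consider bounded, smooth, convex, non-affine losses, weights chosen before each sample, and markets with more models than can be hosted. The threshold is $k+1$ if the loss is quadratic, and $2k$ for every other such loss. At every capacity from $k$ to one below the threshold, the minimax regret is $\widetilde\Theta(T^{2/3})$. The lower bound turns the error of the trapezoid rule into a difference between two ensembles that cannot be detected without many downloads. For the clipped logarithmic loss, it holds even if the hosted predictions may be combined arbitrarily. Our algorithms match these rates up to logarithmic factors for every fixed market size.**

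***Index Terms*—Ensemble Learning, Model Hosting, Data Stream, Switching Cost, Online Learning, Lower Bound.**

## I. Introduction

A cloud service can improve its inference on streamed data by purchasing pretrained models and combining their predictions. Zhang, Jiao, Zhu, Lin, and Zhang [1] design such a service, with a limit on the number of purchased models and a cost for each download. Their loss guarantee compares the service with the best single model among those it selected. They leave the comparison with the best ensemble to future work, and they regard their choice of the squared loss as immaterial.

We study the comparison with the best fixed ensemble of $k$ models in the whole market. For this benchmark, the choice of loss changes the required capacity by almost a factor of two.

The service faces two challenges. The first is that information costs downloads. If two ensembles are evaluated at different times, drift in the stream can hide their difference. The second is that an ensemble cannot be judged from a part of it, since its members' errors may cancel only when all are present. Hosting two complete ensembles addresses both challenges, but requires capacity $2k$.

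Existing research does not tell us whether this doubling is necessary. For single actions with switching costs, holding one action gives regret $\widetilde\Theta(T^{2/3})$ [2], whereas holding two gives $O(\sqrt T)$ [3]. That result does not distinguish adding one model from doubling the capacity. Online sparse regression attains square-root regret with $k+2$ observed features, but changes them freely [4]. Section VI gives further comparisons.

In this paper, we settle the question for smooth convex non-affine losses in the model of Section II.

- For **every non-quadratic loss**, even capacity $2k-1$ leaves regret $\Omega(T^{2/3}/\log T)$. Capacity $2k$ gives $\widetilde O(\sqrt T)$.
- For **quadratic losses**, capacity $k+1$ gives $\widetilde O(\sqrt T)$ regret, with polynomial dependence on the market size. Capacity $k$ does not.
- For strongly proper binary losses with non-polynomial entropy, the lower bound below $2k$ also holds for arbitrary rules for combining the hosted predictions.
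- If a fixed non-quadratic loss is mixed into the squared loss with small weight $\kappa$, the regret at capacities strictly between $k$ and $2k$ is $\widetilde\Theta(\sqrt T+(\kappa T)^{2/3})$.

## II. Model and Problem Formulation

### A. System Modeling

**Data Stream:** There are $N$ models, whose predictions lie in a nondegenerate compact interval $\mathcal Y\subseteq[0,1]$. We identify sample $t$ with $(h_t,b_t)$, where $h_t\in\mathcal Y^N$ lists the predictions and $b_t$ is the label. The stream is arbitrary but fixed in advance. Its length $T\ge3$ is known.

**Model Hosting:** The service provider has capacity $Q$, where $1\le k\le Q<N$. Each download costs $D\in[1,T]$. A possibly randomized policy handles sample $t$ as follows.

- *Step 1:* It chooses a set $S_t$ of at most $Q$ models and a probability vector $\alpha_t$ supported on $S_t$.
- *Step 2:* It incurs the loss $\ell_t(\alpha_t)=l(\alpha_t\cdot h_t,b_t)$.
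- *Step 3:* It observes $b_t$ and the predictions $h_{t,n}$ for $n\in S_t$ only.

**Inference Loss:** Primes denote derivatives in the prediction. A loss is *admissible* if each $l(\cdot,b)$ is twice continuously differentiable with
$$0\le l\le1,\qquad |l'|\le2,\qquad 0\le l''\le2,$$
and at least one $l(\cdot,b)$ is not affine. It is *quadratic* if each $l(\cdot,b)$ is a polynomial of degree at most two. The squared loss with labels in $[0,1]$ is admissible. So is the logarithmic loss on $\mathcal Y\subset(0,1)$, after scaling.

### B. Problem Formulation and Main Result

A *$k$-ensemble* is a probability vector with at most $k$ nonzero entries.

**Definition 1 (Regret)** *The regret of a policy on a stream is*
$$\mathbb E\Big[\sum_{t=1}^T\ell_t(\alpha_t)+D\sum_{t=2}^T|S_t\setminus S_{t-1}|\Big]-\min_{k\text{-ensembles }\alpha}\sum_{t=1}^T\ell_t(\alpha).$$
*The minimax regret $\mathcal R$ is its infimum over policies of its supremum over streams.*

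This isolates the downloading and inference terms of problem $\mathbb P_0$ in [1]. Take equal prices and hosting costs, no participation quotas, no model updates, and no model owned by the provider. If exactly $Q$ models must be hosted, the other terms are constant. Our policies can meet that requirement without extra downloads by keeping unused models until their places are needed.

**Theorem 1** *Fix $k\le Q<N$ and an admissible loss. Let $Q^*=k+1$ if the loss is quadratic, and $Q^*=2k$ otherwise. Uniformly over $1\le D\le T$,*
$$\mathcal R=\begin{cases}\widetilde\Theta(D^{1/3}T^{2/3}),&Q<Q^*,\\[2pt] \widetilde\Theta(\sqrt{DT}),&Q\ge Q^*.\end{cases}$$

*Proof.* Combine Theorems 2 and 4 below. □

Tildes hide powers of $\log T$. Unless stated otherwise, constants may depend on $N$ and the loss.

## III. Lower Bounds via Masked Streams

### A. Hiding the Better Ensemble

Suppose $Q<2k$. We use $Q+1$ models, split into groups $A$ and $B$ with $|A|=k$ and $|B|=Q+1-k\le k$. Any further models copy the first one. Hosting a copy can be simulated by hosting the original, with no more downloads, so we ignore the copies.

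Let $u$ and $v$ be the uniform ensembles on $A$ and $B$, and put
$$\operatorname{gap}(h,b)=l(u\cdot h,b)-l(v\cdot h,b).$$
Call $h$ *tied* if $u\cdot h=v\cdot h$, and write $\bar h$ for this common value. For a model $m$, let $\alpha^{[m]}$ be the one of $u,v$ that does not use $m$. The *completion* $h^{[m]}$ is the unique tied vector that agrees with $h$ outside coordinate $m$.

Most of our samples are tied, and rare untied samples decide which ensemble is better. A provider that lacks model $m$ cannot tell $h$ from $h^{[m]}$. We therefore hide the untied samples by letting the frequencies of their completions drift. The difficulty is to prevent the provider from profiting from this drift.

For a finitely supported signed measure $\mu$, write $\mu[F]$ for the integral of $F$.

**Definition 2 (Mask)** *A mask with parameters $\gamma,K>0$ and $\beta\in(0,1/2]$ consists of three finitely supported measures on samples: a probability measure $P_0$ on tied samples, a probability measure $\bar\nu$, and a signed measure $\nu$. They satisfy*
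$$|\nu|\le\bar\nu,\qquad \nu[1]=0,\qquad \bar\nu[\operatorname{gap}]=0,\qquad \nu[\operatorname{gap}]=\gamma.$$
*Let $\nu_m$ be the image of $\nu$ under $h\mapsto h^{[m]}$. For all $0\le\epsilon\le\beta$ and $\|\zeta\|_\infty\le2\beta$, we require that*
$$\mu_\zeta=(1-\epsilon)P_0+\sum_m\zeta_m\nu_m$$
*be a nonnegative measure on valid samples, and that*
$$\big(\mu_\zeta+\epsilon(\bar\nu\pm\nu)\big)\big[l(\varphi(h),b)-l(\alpha^{[m]}\cdot h,b)\big]\ge-K\epsilon^2\tag{1}$$
*for every $m$ and every prediction rule $\varphi$ available without model $m$.*

In the model of Section II, these rules are $\varphi(h)=\alpha\cdot h$ with $\alpha_m=0$.

**Lemma 1** *Put $\lambda=\lfloor\log_2T\rfloor+1$ and $V=D^{1/3}(\gamma T)^{2/3}/\lambda$. If a mask exists and $V\ge\sqrt{DT}$, then $\mathcal R\ge cV$, where $c>0$ depends only on $N,\beta,K$.*

*Proof.* See Appendix A. □

### B. Building Masks from Trapezoid Errors

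Fix a label $b_0$ and let $f=l(\cdot,b_0)$. Let $h(x,y)$ be the vector in which all of $A$ predicts $x$ and all of $B$ predicts $y$. We obtain $\nu$ by assigning signed weights $\pi(x,y)$ to these vectors. The drift turns out to be unprofitable when
$$\pi[f'(x)(y-x)]=0,\qquad \pi[f'(y)(x-y)]=0.\tag{2}$$
The two ensembles have different losses when
$$\pi[f(x)-f(y)]\ne0.\tag{3}$$

For a quadratic $f$, these requirements conflict because the trapezoid rule is exact:
$$f(y)-f(x)=\tfrac12(y-x)\big(f'(x)+f'(y)\big).\tag{4}$$
For every other $f$, four atoms suffice to meet all of them.

**Theorem 2** *Let the loss be admissible and $k\le Q<N$. Then $\mathcal R=\Omega(\sqrt{DT})$. If $Q=k$, or if $Q<2k$ and the loss is not quadratic, then also*
$$\mathcal R=\Omega\big(D^{1/3}T^{2/3}/\log T\big).$$

*Proof.* See Appendix B. □

### C. Allowing Arbitrary Combining Rules

A provider could go beyond weighted averages. A *stacking policy* chooses $S_t$, sees the hosted predictions, and then outputs any value in $\mathcal Y$ before receiving the label. The benchmark is unchanged.

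A loss with labels in $\{0,1\}$ is *strongly proper* if, for some $c_0>0$ and all $x,y\in\mathcal Y$,
$$\mathbb E_{b\sim\mathrm{Ber}(y)}[l(x,b)-l(y,b)]\ge c_0(x-y)^2.$$
Its *entropy* is $H(y)=\mathbb E_{b\sim\mathrm{Ber}(y)}\,l(y,b)$.

**Theorem 3** *Let $k\le Q<\min\{2k,N\}$. Suppose the loss is admissible and strongly proper, and $H$ is not a polynomial of degree at most $Q+1-k$. For fixed $D$, the minimax regret of stacking policies is $\Omega(T^{2/3}/\log T)$ as $T\to\infty$.*

*Proof.* See Appendix C. □

The theorem covers the clipped logarithmic loss at all these capacities, and the squared loss at $Q=k$.

## IV. Model Hosting and Ensemble Learning

We divide the stream into time slots of $\tau\le T$ samples, the last possibly shorter, and download only between slots. For the current slot, let $L=\sum_t\ell_t$ and define the *slope*
$$\Gamma(u,n)=\sum_t l'(u\cdot h_t,b_t)(h_{t,n}-u\cdot h_t).$$
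This is the derivative of $L$ at the ensemble $u$ toward model $n$. It is observable when $n$ and the support of $u$ are hosted.

### A. Algorithm 1: Adapting the Weights

> **Algorithm 1: Weight Adaptation**
>
> **Input:** A hosted set $S$ with $|S|\le2k$, and weights $u$ on $S$.
>
> 1. Start the slot with $\alpha=u$.
> 2. After each sample $(h,b)$, subtract $\tau^{-1}l'(\alpha\cdot h,b)(h_n-\alpha\cdot h)$ from each $\alpha_n$, $n\in S$. Take the Euclidean projection onto the simplex on $S$.

**Lemma 2** *Let $G=\max_{n\in S}[-\Gamma(u,n)]^+$. The loss of Algorithm 1 in the slot is at most*
$$L(u)-\frac{G^2}{8\tau}+4k.$$

*Proof.* See Appendix D. □

The negative term will pay for the variance of our comparisons between ensembles.

### B. Algorithm 2: Probing a Second Ensemble

Call the loss *$\kappa$-nearly quadratic*, where $0\le\kappa\le2$, if $l=q+r$ with each $q(\cdot,b)$ a polynomial of degree at most two and $|r|,|r'|\le\kappa$. Superscripts $q$ and $r$ denote quantities computed from these parts.

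> **Algorithm 2: Ensemble Probing**
>
> **Input:** Ensembles $u,v$, and $k$-element sets $A,B$ containing their respective supports.
>
> Host the set $S$ specified below, run Algorithm 1 from $u$, and return $X$ at the end of the slot.

| Mode | Hosted set $S$ | Output $X$ | $\kappa$ in the analysis |
|---|---|---|---|
| Plain | $A$ | $-2L(u)$ | $2$ |
| Spare | $A\cup\{J\}$, with $J$ uniform in $B$ | $kv_J\Gamma^q(u,J)-2L^r(u)$ | that of the loss |
| Union | $A\cup B$ | $L(v)-L(u)$ | $0$ |

Let $\bar X(u,v)$ be the mean of $X$ given the input.

**Lemma 3** *In every mode, $|X|\le8k\tau$ and*
$$\tfrac12\big(\bar X(u,v)-\bar X(v,u)\big)=L(v)-L(u).\tag{5}$$
*If $(u,A)$ and $(v,B)$ are random and exchangeable, then*
$$\mathbb EX^2\le18k^2\big(\mathbb EG^2+\kappa^2\tau^2\big).\tag{6}$$

*Proof.* See Appendix D. □

### C. Algorithm 3: Selecting the Ensembles

We use the barrier method of [5]. Let $\Phi$ be a $\vartheta$-self-concordant barrier on a compact convex set $\mathcal K$, considered within its affine hull.

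> **Algorithm 3: Ensemble Selection**
>
> For each slot $s$:
>
> 1. Let $z_s$ minimize $\Phi(z)+\eta\sum_{i<s}\langle\hat g_i,z\rangle$.
> 2. Sample $(u,A)$ and $(v,B)$ using $z=z_s$.
> 3. Run Algorithm 2 and form the estimate $\hat g_s$.

We use two versions. Each has a constant $a$ that enters the analysis.

**Subset Version ($a=1$):** Let $\mathcal K$ be the simplex indexed by pairs $(C,n)$ with $|C|=k$ and $n\in C$. Take $\Phi(z)=-\sum\ln z_{C,n}$, so that $\vartheta=k\binom Nk$. Put $p_C=\sum_nz_{C,n}$ and $w_{C,n}=z_{C,n}/p_C$. Draw $A,B$ independently from $p$, set $u=w_A$ and $v=w_B$, and let
$$\hat g_{C,n}=\frac{(\mathbf 1_{B=C}-\mathbf 1_{A=C})X/2+\mathbf 1_{A=C}\,\Gamma(u,n)}{p_C}.$$

**Moment Version ($a=N^2$, quadratic losses):** Let $\mathcal K$ be the convex hull of the matrices $\alpha\alpha^\top$ over $k$-ensembles $\alpha$. Its dimension $d$ is at most $N^2$, so it has a barrier with $\vartheta=O(N^2)$ [6].

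For each point of $\mathcal K$, fix a finitely supported distribution of $k$-ensembles with that second moment. Attach to each ensemble a $k$-element set containing its support.

Put $F=\nabla^2\Phi(z)^{1/2}$, and draw $\omega$ uniformly from the $2d$ signed vectors of an orthonormal basis. Both points $z\pm F^{-1}\omega$ lie in $\mathcal K$, by the Dikin ellipsoid property [6]. Given $\omega$, draw $(u,A)$ from the distribution for $z-F^{-1}\omega$. Independently draw $(v,B)$ from that for $z+F^{-1}\omega$. Let
$$\hat g=\tfrac d2XF\omega.$$

### D. Regret Analysis

**Theorem 4** *For an admissible loss, the following bounds hold.*

1. *If the loss is quadratic and $Q\ge k+1$, then $\mathcal R=O(k^{3/2}N^3\sqrt{DT\log T})$, with an absolute constant.*
2. *If $Q\ge2k$, then $\mathcal R=O(\sqrt{DT\log T})$.*
3. *If the loss is $\kappa$-nearly quadratic and $Q\ge k+1$, then $\mathcal R=O\big((\sqrt{DT}+D^{1/3}(\kappa T)^{2/3})\log T\big)$.*
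4. *If $Q\ge k$, then $\mathcal R=O(D^{1/3}T^{2/3}\log T)$.*

*The constants in the last three bounds depend only on $N$ and $k$.*

*Proof.* See Appendix E. □

## V. Discussions

### A. Nearly Quadratic Losses

The advantage of the squared loss disappears gradually under perturbation.

**Corollary 1** *Let $l$ be admissible and non-quadratic, with labels in $[0,1]$, and let $k<Q<\min\{2k,N\}$. There is $\kappa_0>0$ such that, uniformly over $0\le\kappa\le\kappa_0$, the loss $(1-\kappa)(y-b)^2+\kappa\, l(y,b)$ has*
$$\mathcal R=\widetilde\Theta\big(\sqrt{DT}+D^{1/3}(\kappa T)^{2/3}\big).$$

*Proof.* See Appendix F. □

Thus the crossover occurs near $T=D/\kappa^4$, up to logarithmic factors.

### B. Multi-Class Predictions

Theorem 1 also applies to vector predictions in a compact convex set, if the bounds on $l,l',l''$ hold along every segment parameterized by $[0,1]$. The upper bounds use only derivatives along segments. For the lower bounds, confine all predictions to one segment on which the loss is non-affine or non-quadratic, as required. Hence the Brier score has threshold $k+1$, while clipped cross-entropy has threshold $2k$.

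### C. Scope of the Results

Our benchmark keeps its weights fixed, whereas the offline optimum in [1] may change them at every sample. Sublinear regret against that optimum is impossible: take the squared loss, fair-coin labels, and two models that predict $0$ and $1$.

We do not address payments or participation quotas, and we do not claim optimal dependence on $N$. The subset version maintains $k\binom Nk$ variables. We claim no running-time bound for the moment version.

## VI. Related Work

**Learning with Switching Costs:** Dekel et al. [2] proved the $\widetilde\Omega(T^{2/3})$ bandit bound, matching the batching method of [7]. Lemma 1 uses their multi-scale random walk and information argument, with one walk per model. Gan [8] determined the exact logarithmic factor for bandits. Cesa-Bianchi et al. [9] characterized feedback graphs with switching costs, and Dong and Tan [10] treated combinatorial actions with additive losses.

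The closest result is that of Shi, Lin, and Jiao [3], where a second usable arm restores square-root regret. It corresponds to $k=1$, where our two thresholds coincide. We borrow their idea of using the extra arm both for comparison and for prediction. These works do not treat a nonlinear loss of a weighted combination.

**Prediction with Limited Model Access:** Foster, Kale, and Karloff [4] study sparse regression under the squared loss. Saad and Blanchard [11] offset estimation variance by loss curvature when competing with one expert. Neither charges for changing the observed set. Asi et al. [12] limit the number of experts ever used, but observe all losses. Mambelli et al. [13] use the residual alignment that underlies our slope to screen candidate models under the squared loss.

**Technical Tools:** Algorithm 1 is online gradient descent [14]. The barrier method and ellipsoid sampling come from [5], and the use of a logarithmic barrier to combine learners follows [15]. The characterization of quadratics by identities such as (4) is classical [16]. Our contributions are the masks, the probe satisfying (5) and (6), and the resulting classification of losses.

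## VII. Conclusion

When models must be downloaded before they can be evaluated, the loss function determines the capacity needed for square-root regret against a fixed $k$-ensemble. Among admissible losses, the quadratic ones need one additional model, and all others need room for a second ensemble. Nonsmooth losses, and the exact thresholds for stacking under polynomial entropies, remain open.

## Appendix

We write $e_n$ for the $n$th unit vector.

### A. Proof of Lemma 1

**Step I: The stream.** Set
$$\sigma^2=\frac{\beta^2}{2\lambda\ln(16NT)}\ge\frac{c_2}{\lambda^2},$$
where $c_2>0$ depends only on $N$ and $\beta$. Choose
$$c_1=\min\Big\{\beta,\frac{\sqrt{c_2}}4,\frac1{32K}\Big\},\qquad \epsilon=\frac{c_1V}{\gamma T},\qquad n_0=\lceil V/D\rceil.$$
The assumption $V\ge\sqrt{DT}$ gives $n_0\le2V/D$ and $\gamma^4T\ge D$. Since $\gamma\le1$, it follows that $\epsilon\le c_1\gamma\le\beta$.

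Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Define vectors
$$W_0=0,\qquad W_t=W_{\rho(t)}+\xi_t,$$
where the $\xi_t$ are independent $\mathcal N(0,\sigma^2I_{Q+1})$. Each $W_t$ is a sum of at most $\lambda$ increments. The Gaussian tail bound and a union bound give
$$\Pr\big(\max_t\|W_t\|_\infty>\beta\big)\le1/8.\tag{7}$$
Each interval $(\rho(t),t]$ is dyadic, so any time belongs to at most $\lambda$ of these intervals.

Draw a uniform sign $\chi$. Given $(\chi,W)$, draw the samples independently from
$$\mu_{W_t}+\epsilon(\bar\nu+\chi\nu),$$
replacing $W_t$ by zero if $\|W_t\|_\infty>\beta$. The expected gap at each sample is $\chi\epsilon\gamma$. Thus $\chi$ determines which of $u,v$ is better.

**Step II: The policy's cost.** Maintain an unhosted model $m_t\in A\cup B$, changing it by a fixed rule only when it becomes hosted. Each change requires a download. Call round $t$ *wrong* if $\alpha^{[m_t]}$ is the worse ensemble.

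Given $(\chi,W)$, the rule used at time $t$ is independent of sample $t$. By (1), the expected regret is at least
$$D\,\mathbb E[\#\text{changes}]+\epsilon\gamma\,\mathbb E[\#\text{wrong rounds}]-K\epsilon^2T.\tag{8}$$
Say that the policy *succeeds* if it makes fewer than $n_0$ changes and has fewer than $T/2$ wrong rounds.

**Step III: Success is not certain.** Consider an auxiliary experiment with
$$Y_t=W_t+\chi\epsilon e_{m_t}.$$
Here the policy's observation comes from a sample drawn from $\mu_{Y_t}+\epsilon\bar\nu$. If $\|Y_t\|_\infty>2\beta$, use $\mu_0+\epsilon\bar\nu$ instead.

The measures $\nu_m$ and $\nu$ agree after coordinate $m$ is deleted. Hence, given $\chi$ and any $W$ outside the event in (7), the observations have the same law in both experiments.

In the auxiliary experiment, declare failure and freeze $m_t$ when the policy requests its $n_0$th change. This preserves the success event. Put $Y_0=0$ and $e_{m_0}=0$. Given $\chi$, the policy's coins, the earlier $Y$'s, and the earlier observations, $Y_t$ is Gaussian with covariance $\sigma^2I$ and mean
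$$Y_{\rho(t)}+\chi\epsilon\big(e_{m_t}-e_{m_{\rho(t)}}\big).$$
Given $Y_t$ as well, the law of the next observation does not depend on $\chi$.

The displayed mean depends on $\chi$ only when $(\rho(t),t]$ contains time $1$ or a change. This happens at most $\lambda n_0$ times. By the chain rule, the Kullback–Leibler divergence between the two signs is at most
$$\frac{4\epsilon^2\lambda n_0}{\sigma^2}\le\frac{8c_1^2\lambda^3V^3}{c_2D\gamma^2T^2}=\frac{8c_1^2}{c_2}\le\frac12.$$
Pinsker's inequality bounds the total variation distance by $1/2$. The success events for the two signs are disjoint, so the average success probability is at most $3/4$. By (7), it is at most $7/8$ in the real experiment.

Therefore (8) is at least
$$\tfrac18\min\{Dn_0,\epsilon\gamma T/2\}-K\epsilon^2T\ge\frac{c_1V}{16}-Kc_1^2V\ge\frac{c_1V}{32}.$$
The stream is drawn independently of the policy, so some fixed stream attains this bound. □

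### B. Proof of Theorem 2

Fix a label $b_0$ for which $f=l(\cdot,b_0)$ is non-affine, and non-quadratic if possible. Every sample has this label. Choose $c_0,r_0>0$ and $y_0$ such that $f''\ge c_0$ on $[y_0-r_0,y_0+r_0]\subseteq\mathcal Y$.

**Step I: The square-root bound.** For one choice of $y_*\in\{y_0\pm r_0\}$, the function $f$ increases as its argument moves from $y_0$ to $y_*$, by at least $c_0r_0^2/2$. Form $\lfloor T/\tau\rfloor$ blocks of length $\tau=\lceil\sqrt{DT}\rceil$. First let all models always predict $y_*$.

Suppose that every block contains a download after its first sample with probability at least $1/2$. Then the regret is at least $D\lfloor T/\tau\rfloor/2\ge\sqrt{DT}/8$.

Otherwise, since $Q<N$, some model stays unhosted throughout some block with probability at least $1/(2N)$. Change its predictions in that block to $y_0$. With the same probability, the policy never sees the change. This model is optimal at every sample, so the regret is at least $\tau c_0r_0^2/(4N)$. Both cases give $\Omega(\sqrt{DT})$.

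**Step II: The signed weights.** Call a nondegenerate closed interval $I$ *safe* if every point within distance $k|I|$ of $I$ lies in $\mathcal Y$. Completions of vectors with entries in $I$ are then valid. Every interior point of $\mathcal Y$ has a safe neighborhood.

Suppose $f$ is not quadratic. By connectedness, it is non-quadratic on some safe $I$. Define
$$Z(x,y)=\tfrac12(y-x)\big(f'(x)+f'(y)\big),\qquad E(x,y)=f(y)-f(x)-Z(x,y).$$
If $E$ vanished on $I^2$, differentiation in $y$ would give $f'(x)=f'(y)+(x-y)f''(y)$, making $f$ quadratic on $I$. So some pair $(x_1,y_1)\in I^2$ has $E_1\ne0$, where subscripts denote evaluation at a pair.

Choose $x_2$ in the interior of $I$ with $f'(x_2)\ne0$. As $y_2\to x_2$, we have $E_2/Z_2\to0$. Fix $y_2\in I$ with $Z_2E_1-Z_1E_2\ne0$, and set
$$\pi=Z_2\big(\delta_{(x_1,y_1)}-\delta_{(y_1,x_1)}\big)-Z_1\big(\delta_{(x_2,y_2)}-\delta_{(y_2,x_2)}\big).$$
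This measure has mass zero. The two sums in (2) are $\pm(2Z_2Z_1-2Z_1Z_2)=0$, while
$$\pi[f(x)-f(y)]=-2(Z_2E_1-Z_1E_2)\ne0.\tag{9}$$

In the remaining case, $f$ is quadratic and $Q=k$, so $|B|=1$. For $x\ne y$ with $x$ and $2y-x$ in a safe interval $I$, take
$$\pi=\delta_{(x,y)}+\delta_{(2y-x,y)}-2\delta_{(y,y)}.$$
This has mass zero and satisfies (3) and the second equation of (2).

In both cases, rescale $\pi$ so that $|\pi|$ has mass $1/2$ and $\gamma=\pi[f(x)-f(y)]>0$. Let $\nu$ be the image of $\pi$ under $(x,y)\mapsto h(x,y)$. Let $\bar\nu$ be the image of $|\pi|$ plus its transpose. Then $\bar\nu$ is a probability measure, $\bar\nu\ge|\nu|$, and $\bar\nu[\operatorname{gap}]=0$ by symmetry.

**Step III: The tied samples.** Call a signed measure $\mu$ on tied vectors *flat* if
$$\mu\big[f'(\bar h)(h-\bar h\mathbf 1)\big]=0.$$
The completion of $h(x,y)$ at $m$ satisfies
$$\begin{aligned}\bar h&=x,& h-\bar h\mathbf 1&=(y-x)(\mathbf 1_B-|B|e_m)&&\text{if }m\in B,\\ \bar h&=y,& h-\bar h\mathbf 1&=(x-y)(\mathbf 1_A-|A|e_m)&&\text{if }m\in A.\end{aligned}$$
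By (2), every $\nu_m$ is flat. When $|B|=1$, the first vector is zero, so the first equation of (2) is not needed.

Let $\Omega$ consist of:

- the supports of all $\nu_m$;
- their reflections under $h\mapsto2\bar h\mathbf 1-h$;
- the vectors $y_0\mathbf 1+r_0(e_n-e_{n'})$, for $n,n'$ in the same group.

These vectors are tied and valid, and $|\Omega|\le9N^2$. Since $\Omega$ is closed under reflection, the uniform distribution $P_0$ on $\Omega$ is flat. Take $\beta=1/(36N^3)$. Every $\mu_\zeta$ in Definition 2 is then flat, and for $h\in\Omega$,
$$\mu_\zeta(h)\ge\frac1{2|\Omega|}-N\beta\ge\frac1{36N^2}.$$

**Step IV: Verifying (1).** Let $\alpha_m=0$, and let $\Delta$ be the largest difference $|\alpha_n-\alpha_{n'}|$ within a group. Flatness gives
$$\mu_\zeta[f(\alpha\cdot h)-f(\bar h)]=\mu_\zeta\big[f(\alpha\cdot h)-f(\bar h)-f'(\bar h)(\alpha\cdot h-\bar h)\big].$$
The integrand on the right is nonnegative by convexity. At a vector of the third type whose pair attains $\Delta$, it is at least $c_0r_0^2\Delta^2/2$. The expression is therefore at least $c_3\Delta^2$, where $c_3=c_0r_0^2/(72N^2)$.

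The group containing $m$ has total weight at most $k\Delta$. Each weight in the other group is within $\Delta$ of that group's average. Hence $\|\alpha-\alpha^{[m]}\|_1\le3k\Delta$. Since $|f'|\le2$, the left side of (1) is at least
$$c_3\Delta^2-6k\epsilon\Delta\ge-9k^2\epsilon^2/c_3.$$
We have a mask with $K=9k^2/c_3$.

If $V\ge\sqrt{DT}$, apply Lemma 1. Otherwise, apply Step I. In both cases,
$$\mathcal R\ge c\big(\sqrt{DT}+D^{1/3}(\gamma T)^{2/3}/\lambda\big),\tag{10}$$
where $c>0$ depends only on $N,c_0,r_0$. □

### C. Proof of Theorem 3

The proof of Lemma 1 uses the prediction rules only through (1). It therefore suffices to construct a mask for all rules $\varphi$ that ignore coordinate $m$.

**Step I: The signed weights.** Put $j=|B|=Q+1-k$. Choose a safe interval $I$ on which $H$ is not a polynomial of degree at most $j$, and let $x$ be its left endpoint. On the interior of $I$, the continuous function
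$$\psi(y)=\frac{\mathbb E_{b\sim\mathrm{Ber}(y)}\,l(x,b)-H(y)}{y-x}$$
is not a polynomial of degree less than $j$. A continuous function on an interval whose equally spaced $j$th differences all vanish is such a polynomial. Hence there are interior points $y'<y''$ of $I$ with
$$\sum_{C\subseteq B}(-1)^{|C|}\psi(y_C)\ne0,\qquad y_C=y'+\frac{|C|}{j}(y''-y').$$

Let $h^C$ equal $x$ on $A$, $y''$ on $C$, and $y'$ on $B\setminus C$. Define $\nu$ by giving $h^C$ the weight $(-1)^{|C|}/(y_C-x)$, with label distribution $\mathrm{Ber}(y_C)$. Make the total mass zero by adding a multiple of $x\mathbf 1$ with label distribution $\mathrm{Ber}(x)$. Then $\nu[\operatorname{gap}]$ is the nonzero sum above.

By strong properness, $l(x,b)\ne l(y',b)$ for some $b$. The samples $(h(x,y'),b)$ and $(h(y',x),b)$ have nonzero gaps of opposite signs. Add nonnegative mass at one of them to $|\nu|$ to obtain $\bar\nu$ with $\bar\nu[\operatorname{gap}]=0$. Divide both measures by the mass of $\bar\nu$, and choose the sign of $\nu$ so that $\gamma>0$.

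**Step II: The tied samples.** Call a signed measure $\mu$ on tied samples *calibrated* if $\sum_b\mu(h,b)(b-\bar h)=0$ for every $h$. Equivalently, at each $h$ it is a multiple of $\mathrm{Ber}(\bar h)$.

Each $\nu_m$ is calibrated. The added point $x\mathbf 1$ is calibrated by construction. If $m\in A$, the completion of $h^C$ has $\bar h=y_C$, matching its label distribution. If $m\in B\setminus C$, then $h^C$ and $h^{C\cup\{m\}}$ have the same completion, with $\bar h=x$. Their contributions $(-1)^{|C|}$ and $(-1)^{|C|+1}$ cancel.

Let $\Omega$ be the set of all completions of vectors in the support of $\bar\nu$. Let $P_0$ be uniform on $\Omega$, with labels $\mathrm{Ber}(\bar h)$. For $\beta=1/(8N|\Omega|)$, each $\mu_\zeta$ is calibrated and gives every $h\in\Omega$ mass at least $1/(4|\Omega|)$.

**Step III: Verifying (1).** For a rule $\varphi$ that ignores coordinate $m$, put $\Delta=\max_{h\in\Omega}|\varphi(h)-\bar h|$. By strong properness, $\mu_\zeta$ contributes at least $c_0\Delta^2/(4|\Omega|)$ to (1).

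Completion at $m$ changes neither $\varphi(h)$ nor $\alpha^{[m]}\cdot h$. These values thus differ by at most $\Delta$ on the support of $\bar\nu$, and the remaining contribution is at least $-2\epsilon\Delta$. So (1) holds with $K=4|\Omega|/c_0$. For fixed $D$, Lemma 1 applies to all sufficiently large $T$. □

### D. Proofs of Lemmas 2 and 3

**Lemma 2.** The vector used in each update has squared norm at most $8k$. It differs from the gradient by a multiple of $\mathbf 1$, which has no effect on the simplex. The gradient descent inequality [14], with step size $1/\tau$, bounds the slot's loss by
$$L(\alpha)+\tfrac\tau2\|\alpha-u\|_2^2+4k$$
for every $\alpha$ on $S$.

If $G=0$, take $\alpha=u$. Otherwise, let $n$ attain $G$ and take $\alpha=u+\theta(e_n-u)$ with $\theta=G/(4\tau)\le1/2$. Then $\|\alpha-u\|_2^2\le2\theta^2$, and $l''\le2$ gives $L(\alpha)\le L(u)-\theta G+\tau\theta^2$. Substitution proves the lemma. □

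**Lemma 3.** The bound on $|X|$ follows from $|\Gamma|\le2\tau$, $0\le L\le\tau$, and $|\Gamma^r|,|L^r|\le\kappa\tau$. Identity (5) is immediate in the plain and union modes. In the spare mode,
$$\bar X(u,v)=\langle\nabla L^q(u),v-u\rangle-2L^r(u),$$
so (5) follows by applying (4) to $q$.

For (6), put $M(u,v)=\sum_nv_n[-\Gamma(u,n)]^+$. Convexity gives
$$-M(u,v)\le\sum_nv_n\Gamma(u,n)\le L(v)-L(u)\le M(v,u).\tag{11}$$
Since $|x|=x+2[-x]^+$, we obtain
$$\sum_nv_n|\Gamma(u,n)|\le M(v,u)+2M(u,v).\tag{12}$$

In the spare mode, $X$ is within $3k\kappa\tau$ of $kv_J\Gamma(u,J)$. By (12) and exchangeability,
$$\mathbb E\big(kv_J\Gamma(u,J)\big)^2=k\,\mathbb E\sum_nv_n^2\Gamma(u,n)^2\le9k\,\mathbb EM(u,v)^2.$$
Moreover,
$$M(u,v)^2\le\sum_{n\in B}\big([-\Gamma(u,n)]^+\big)^2\le k\,\mathbb E_JG^2.$$
Now $(x+y)^2\le2x^2+2y^2$ gives (6).

In the union mode, $M(u,v)\le G$, so (11) and exchangeability give $\mathbb EX^2\le2\mathbb EG^2$. In the plain mode, $X^2\le4\tau^2$. □

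### E. Proof of Theorem 4

We use the following result [5], [6]. Let $\|\cdot\|_z^*$ be the dual of the norm defined by $\nabla^2\Phi(z)$. Suppose $\eta\|\hat g_s\|_{z_s}^*\le1/4$ for all $s$. Then, for every $z\in\mathcal K$ and $z'=(1-1/T)z+z_1/T$,
$$\sum_s\langle\hat g_s,z_s-z'\rangle\le\frac{\vartheta\ln T}{\eta}+2\eta\sum_s\big(\|\hat g_s\|_{z_s}^*\big)^2.\tag{13}$$

**Step I: One slot.** Condition on the past, and write $g=\mathbb E\hat g$. In both versions, the two sampled ensembles, with their sets, are exchangeable. We claim that each $k$-ensemble $\alpha$ has a representative $z^\alpha\in\mathcal K$, the same in all slots, such that
$$\mathbb EL(u)-L(\alpha)\le\langle g,z-z^\alpha\rangle,\qquad \|\hat g\|_z^*\le a(|X|+2G).\tag{14}$$
We also claim that $\langle g,\cdot\rangle$ varies by at most $6\tau$ over $\mathcal K$.

In the subset version, (5) gives
$$g_{C,n}=L(w_C)-\mathbb EL(u)+\Gamma(w_C,n)\in[-3\tau,3\tau].$$
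Since $\sum_nw_{C,n}\Gamma(w_C,n)=0$, we have $\langle g,z\rangle=0$. Let $z^\alpha$ place the weights $\alpha$ on one set $C$ containing its support. Convexity gives $\langle g,z^\alpha\rangle\le L(\alpha)-\mathbb EL(u)$. Finally,
$$\|\hat g\|_z^*\le\sum_{C,n}z_{C,n}|\hat g_{C,n}|\le|X|+\sum_nu_n|\Gamma(u,n)|\le|X|+2G,$$
where the last step uses $\sum_nu_n\Gamma(u,n)=0$.

In the moment version, $\sum_n\alpha_n=1$ lets us write $L(\alpha)=\langle\Psi,\alpha\alpha^\top\rangle$ for a matrix $\Psi$. Take $z^\alpha=\alpha\alpha^\top$. Replacing $\omega$ by $-\omega$ exchanges the two sampling distributions, so (5) yields
$$g=\tfrac d2\,\mathbb E\big[(L(v)-L(u))F\omega\big]=d\,\mathbb E\big[\langle\Psi,F^{-1}\omega\rangle F\omega\big].$$
This is the projection of $\Psi$ onto the direction space of $\mathcal K$. The claims follow from $\mathbb EL(u)=\langle\Psi,z\rangle$, from $0\le\langle\Psi,\cdot\rangle\le\tau$ on $\mathcal K$, and from $\|\hat g\|_z^*=d|X|/2$.

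**Step II: Cancelling the variance.** By (14) and Lemma 3,
$$\|\hat g\|_z^*\le12ka\tau,\qquad \mathbb E\big(\|\hat g\|_z^*\big)^2\le44k^2a^2\big(\mathbb EG^2+\kappa^2\tau^2\big).$$
Choose $\eta\le1/(704k^2a^2\tau)$. Then (13) applies, and its $G^2$ terms total at most $\sum_s\mathbb EG_s^2/(8\tau)$ in expectation. The negative terms of Lemma 2 cancel them.

There are at most $2T/\tau$ slots, each with at most $2k$ downloads. Passing from $z'$ to $z^\alpha$ costs at most $6\tau/T$ per slot. The regret is therefore at most
$$\frac{\vartheta\ln T}{\eta}+176\eta k^2a^2\kappa^2\tau T+\frac{12kDT}{\tau}+12.\tag{15}$$

**Step III: Choosing the parameters.** For $\kappa=0$, take
$$\tau_0=\sqrt{\frac{DT}{ka^2\vartheta\ln T}},\qquad \tau=\lceil\tau_0\rceil,\qquad \eta=\frac1{704k^2a^2\tau}.$$
If $\tau_0\ge1$, then (15) is $O(k^{3/2}a\sqrt{\vartheta DT\ln T})$. If $\tau_0<1$, this expression exceeds $T$, and any fixed ensemble satisfies the bound. The moment version in the spare mode gives Part 1. The subset version in the union mode gives Part 2.

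For general $\kappa$, use the subset version and put
$$U=\sqrt{DT}+D^{1/3}(\kappa T)^{2/3},\qquad \tau=\lceil DT/U\rceil,\qquad \eta=\frac1{1408k^2U}.$$
These choices are valid because $\tau\le\min\{T,2U\}$. We have $DT/\tau\le U$ and
$$\frac{\kappa^2\tau T}{U}\le\frac{\kappa^2DT^2}{U^2}+\frac{\kappa^2T}{U}\le5U.$$
Thus (15) is $O(U\log T)$. The spare mode gives Part 3, and the plain mode gives Part 4. □

### F. Proof of Corollary 1

The mixed loss is admissible and $2\kappa$-nearly quadratic, so Theorem 4 gives the upper bound. For $\kappa=0$, Theorem 2 gives the lower bound.

For $\kappa>0$, choose $b_0$, $I$, and $(x_1,y_1)$ for $l$ as in Appendix B. Let $E_i$ denote the trapezoid errors of $l(\cdot,b_0)$, and let $Z_i^0$ denote the trapezoid values of $(y-b_0)^2$. Take $x_2\ne b_0$ in the interior of $I$, and take $y_2$ close enough to $x_2$ that $Z_2^0E_1-Z_1^0E_2\ne0$.

For the mixed loss, the errors are $\kappa E_i$ and the trapezoid values are $Z_i^0+O(\kappa)$. By (9), normalization gives $\gamma=\Omega(\kappa)$ for small $\kappa$. When $\kappa\le1/2$, the second derivative is at least $1$ throughout $\mathcal Y$, so $c_0$ and $r_0$ can be chosen independently of $\kappa$. Inequality (10) completes the proof. □
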